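# Correcting a Weak S-Cone Input in the Cosine Ring Model of Hue Tuning: Exact Networks and a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold-linear hue model of Burstein, Reid, Thomas, and Cowan, cortical activity peaks exactly at the stimulus hue. This conclusion assumes that the two cone-opponent inputs are equally strong. We weaken the S-cone input by a factor $0<\kappa<1$, keep the cosine connectivity with its net uniform inhibition, and allow any continuous, positive density of cells around the hue circle. For an explicit family of densities and suitable couplings, the tuning curve is globally attracting and peaks at the stimulus for every hue and every contrast. Such exact correction has a cost. If the tuning half-widths are at most $\alpha<\pi/2$, the threshold must vanish, and the best possible relaxation time is
$$1+\frac{1-\kappa}{\kappa}\Big(\frac53\cot^2\alpha+C\Big)$$
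membrane time constants, where $2/3\le C\le 9/7$. A lower bound of order $\alpha^{-2}$ persists for a fixed partial correction, provided the network stably represents every hue at arbitrarily high contrast.

## I. Introduction

Chromatic signals reach the primary visual cortex (V1) along the L−M and S−(L+M) pathways, and the two need not carry equal weight. Some recordings find the S-cone contribution to V1 to be comparatively weak [1]. Others indicate that the cortex amplifies it, and that the amplified signal is slow [2]. How much of such an imbalance can a recurrent network undo, and how quickly?

Burstein et al. [3] provide a setting for this question. Adapting the ring model of orientation tuning [4, 5], they feed the two cone-opponent signals into a ring of cells whose connections depend only on distance in the hue map. They show that the activity peaks at the stimulus hue whatever the stimulus strength, and that no fine-tuning is needed. They take the two signals to be equally strong and list the actual strength of the S-cone input as unsettled. If that input is weakened, the peak in their model follows the distorted input toward the L−M axis.

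Earlier work suggests both a remedy and a cost. Inhomogeneities pull a bump of activity along a ring [6, 7], so an uneven supply of cells might pull it back into place. Related studies show how trained heterogeneous networks [8] and small, evenly spaced networks [9] can hold a continuous variable in memory. Here the pull must instead cancel a prescribed distortion at every hue and contrast. As for the cost, amplification by symmetric feedback is known to slow a network in proportion to its gain [10]. That argument suggests a slowdown of $1/\kappa$, with no dependence on tuning width.

In this article we show that the exact tuning of [3] extends to every $0<\kappa<1$ without changing the form of the connectivity. We then prove that narrow tuning makes the correction much slower than the gain argument suggests. The lower bound holds for all continuous, positive densities, and the construction matches its leading constant as the tuning narrows. The last part treats partial correction.

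Two classical ideas guided the proofs. Our density is the cube of the invariant density in the Jacobi–Bertrand proof of Poncelet's theorem [11]. Its effect parallels the linearity of the gravitational field inside a uniform ellipsoid [12]. All the identities we need are derived below.

## II. Model

Following [3], we label cells by their position $\theta$ in the hue map and let their firing rate obey
$$\tau_0\,\partial_t a=-a+\beta\,[h_{\rm lgn}+h_{\rm ctx}-T]_+ .\tag{1}$$
Here $[x]_+=\max(x,0)$, $\tau_0$ is the membrane time constant, $\beta>0$ is the gain, and $T\in\mathbb R$ is the threshold. A *tuning curve* is a steady profile of the whole network.

### A. Feedforward Input

Write $e(\theta)=(\cos\theta,\sin\theta)$. A stimulus of hue $\bar\theta$ and contrast $c>0$ supplies
$$h_{\rm lgn}=I\cdot e(\theta),\qquad I=cK e(\bar\theta),\qquad K=\mathrm{diag}(1,\kappa).\tag{2}$$
The model of [3] has $\kappa=1$, and we take $0<\kappa<1$. The largest angle between $I$ and $e(\bar\theta)$ is $\eta_0=\arcsin\frac{1-\kappa}{1+\kappa}$, which is $30^\circ$ for $\kappa=1/3$.

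### B. Recurrent Interactions

We keep the connectivity of [3], with its signs $J_0<0<J_1$:
$$h_{\rm ctx}(\theta)=\int_{-\pi}^{\pi}\big(J_0+J_1\cos(\theta-\theta')\big)\,a(\theta')\,\rho(\theta')\,d\theta'.\tag{3}$$
The cell density $\rho$, which equals $1$ in [3], may be any continuous, positive, periodic function of mean one. No symmetry is assumed. A *network* is a choice of $(\rho,J_0,J_1,\beta,T)$.

Replace $a$ by $a/\beta$, and set $d\mu=\beta|J_0|\rho\,d\theta$ and $\Gamma=J_1/|J_0|$. Then (1) becomes
$$\tau_0\,\partial_t a=-a+\big[(I+\Gamma z)\cdot e-T-m\big]_+,\qquad m=\int a\,d\mu,\quad z=\int a\,e\,d\mu .\tag{4}$$
We write $m_f$ and $z_f$ for the same moments of a function $f$, and $\|f\|$ for its norm in $L^2(\mu)$.

### C. Tuning Criteria

Every steady state has the form
$$a=[q\cdot e-s]_+,\qquad q=I+\Gamma z,\qquad s=T+m.\tag{5}$$
When $|s|<|q|$, the active cells fill an arc $\mathcal A$. Its center, the *peak*, is the direction of $q$, and its *half-width* is $\arccos(s/|q|)$.

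In the linearized dynamics, inactive cells relax at rate $1/\tau_0$. On $\mathcal A$ the recurrent operator is symmetric, with largest eigenvalue
$$\lambda=\sup_{0\ne f\in L^2(\mathcal A,\mu)}\frac{\Gamma|z_f|^2-m_f^2}{\|f\|^2}.\tag{6}$$
We call the state *stable* if $\lambda<1$. Its *relaxation time* is then $\tau_0/(1-\lambda)$.

Fix $0<\alpha<\pi/2$ and $\tau<\infty$. A nonzero steady state is **admissible** if it is stable, has half-width at most $\alpha$, and has relaxation time at most $\tau$. A network is **$(\alpha,\tau)$-exact** if, for every $\bar\theta$ and every $c>0$, it has an admissible steady state peaked at $\bar\theta$. When $T=0$, the contrast only rescales the activity, so one contrast suffices.

## III. Results

### A. Steady-State Solution

We begin with $T=0$, to which the other cases will be reduced. Let $m(q,s)$ and $z(q,s)$ be the moments of $[q\cdot e-s]_+$, and define
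$$\Phi(q,s)=\frac12\int[q\cdot e-s]_+^2\,d\mu,\qquad \Psi(q)=\min_s\Big\{\Phi(q,s)+\frac{s^2}{2}\Big\}.\tag{7}$$
We have $\nabla_q\Phi=z$ and $\partial_s\Phi=-m$. The minimizer $s(q)$ is therefore the unique root of the increasing function $s-m(q,s)$.

For $q\neq0$ this root lies strictly between $0$ and $|q|$. The function $\Phi$ is $C^2$ there, because its second derivatives are integrals over $\mathcal A$. With $b=\int_{\mathcal A}e\,d\mu$, the implicit function theorem gives
$$\nabla s=\frac{b}{1+\mu(\mathcal A)},\qquad \nabla\Psi=z,\qquad H:=\nabla^2\Psi=\int_{\mathcal A}ee^{\mathsf T}d\mu-\frac{bb^{\mathsf T}}{1+\mu(\mathcal A)}.\tag{8}$$

By homogeneity, for $q=re(\psi)$ we may write
$$s(q)=r\cos\omega(\psi),\qquad \Psi(q)=\tfrac12r^2p(\psi),\qquad \operatorname{tr}H=2p+\tfrac12p''.$$
Thus $\omega(\psi)\in(0,\pi/2)$ is the half-width of the profile peaked at $\psi$. Comparing with $s=|q|$ in (7) shows that $0<p<1$.

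At $T=0$, the steady-state equations (5) now read
$$\nabla U(q)=I,\qquad U(q)=\tfrac12|q|^2-\Gamma\Psi(q)=\tfrac12r^2u(\psi),\qquad u=1-\Gamma p.\tag{9}$$
For a uniform density, $u$ is constant. Then $q$ is parallel to $I$, and no correction takes place.

### B. Stability Analysis

#### 1. The slowest mode

To relate $\lambda$ to $H$, take $x\in\mathbb R^2$ and define on $\mathcal A$
$$f_x=x\cdot e-\zeta,\qquad \zeta=\frac{x\cdot b}{1+\mu(\mathcal A)}.$$
From (8),
$$m_{f_x}=\zeta,\qquad z_{f_x}=Hx,\qquad \|f_x\|^2+\zeta^2=x^{\mathsf T}Hx.$$
In particular $H$ is positive definite. Let $\|H\|$ be its largest eigenvalue.

For any $f\in L^2(\mathcal A,\mu)$ we have $x\cdot z_f=\int ff_x\,d\mu+m_f\zeta$. The Cauchy–Schwarz inequality then gives
$$|z_f|^2\le\|H\|\,\big(\|f\|^2+m_f^2\big).\tag{10}$$
Three facts follow.

- **(a)** If $\lambda<1$, then $\Gamma\|H\|<1$. Indeed, inserting $f_x$ in (6), with $x$ a top unit eigenvector, gives $\Gamma\|H\|^2<\|H\|$.
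- **(b)** If $\Gamma\|H\|<1$, then $\lambda\le\Gamma\|H\|$. This is (10) inserted in (6).
- **(c)** If $x$ is a unit vector orthogonal to $b$, then $\lambda\ge\Gamma x^{\mathsf T}Hx$. Here $\zeta=0$, so the quotient for $f_x$ is $\Gamma|Hx|^2/x^{\mathsf T}Hx\ge\Gamma x^{\mathsf T}Hx$.

The case that matters most is the one in which $H$ does not depend on hue and
$$H=\mathrm{diag}(p_1,p_2),\qquad 1-\Gamma p_2=\kappa(1-\Gamma p_1)>0.\tag{11}$$
Here $p_1=p(0)<p_2=p(\pi/2)$. By (b), $\lambda\le\Gamma p_2$ at every hue. The second component of $b$ has opposite signs at $\psi=\pm\pi/2$, so it vanishes at some hue, where (c) gives equality. The longest relaxation time is therefore exactly
$$\frac{\tau_0}{1-\Gamma p_2}=\tau_0\Big(1+\frac{1-\kappa}{\kappa}R\Big),\qquad R=\frac{p_2}{p_2-p_1}.\tag{12}$$

#### 2. The high-contrast limit

Now let $T$ be arbitrary, keeping the definitions of $\Psi$, $\omega$, and $U$ above. Consider admissible states with inputs $|I_n|\to\infty$ and peaks $\psi_n\to\psi$. Write $q_n=r_ne(\psi_n)$ and $s_n=r_nv_n$, where $\cos\alpha\le v_n<1$. Equation (5) becomes
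$$\frac{I_n}{r_n}=e(\psi_n)-\Gamma z\big(e(\psi_n),v_n\big),\qquad v_n-m\big(e(\psi_n),v_n\big)=\frac{T}{r_n}.\tag{13}$$
The first expression is bounded, so $r_n\to\infty$. The second then forces $v_n\to\cos\omega(\psi)$.

The eigenvalue (6) depends only on the active arc. It does so continuously, because the restricted kernel varies continuously in Hilbert–Schmidt norm. Hence **the zero-threshold profile peaked at $\psi$ is also admissible**, and
$$I_n/r_n\to\nabla U(e(\psi))=(1-\Gamma H)\,e(\psi).\tag{14}$$
The equality is Euler's identity, and the limit is nonzero by (a).

### C. A Sum Rule for the Tuning Widths

By (9), the network can move a peak only through the variation of $p$. That variation is limited by the following identity, which holds for every density and every $\theta$ (see *Appendix A: Proof of the Sum Rule*):
$$1-p(\theta)=\frac32\int_{-\pi}^{\pi}d\psi\,\big(1+\operatorname{tr}H(\psi)\big)\int_0^{\omega(\psi)}\frac{[\cos(\psi-\theta)-\cos\gamma]_+^2}{\sin^4\gamma}\,d\gamma.\tag{15}$$
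We draw two consequences from it.

First, the integrand is nonnegative. If $\omega\le\alpha$ everywhere, we may enlarge the inner range to $(0,\alpha)$ and obtain
$$1-p(\theta)\le G\,\big(1+\max_\psi\operatorname{tr}H\big).\tag{16}$$
The constant is evaluated and estimated in Appendix A:
$$G=G(\alpha)=\frac{3(\sin\alpha-\alpha\cos\alpha)}{2\sin^3\alpha}-\frac12\le\frac1{1+5\cot^2\alpha}.\tag{17}$$

Second, suppose that $H$ is constant and that, for distinct $\sigma_1,\sigma_2\in(0,1)$,
$$\cos^2\omega(\psi)=\sigma_1^2\cos^2\psi+\sigma_2^2\sin^2\psi.\tag{18}$$
We claim that
$$\operatorname{sign}\big(p(\pi/2)-p(0)\big)=\operatorname{sign}(\sigma_2-\sigma_1).\tag{19}$$

Exchanging the axes if necessary, take $\sigma_1<\sigma_2$ and fix $\gamma<\pi/2$. Up to finitely many points, the set $\{\omega>\gamma\}$ is a pair of arcs centered at $0$ and $\pi$, with a common half-length $\ell\in[0,\pi/2]$. The function $k(x)=[\cos x-\cos\gamma]_+^2$ is nonincreasing on $[0,\pi]$ and vanishes beyond $\pi/2$.

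The integral of $k(\psi-\theta)$ over the two arcs is $2\int_0^\ell k$ when $\theta=0$, and $2\int_{\pi/2-\ell}^{\pi/2}k$ when $\theta=\pi/2$. The first is at least the second. It is strictly larger when $0<\ell<\pi/2$, which happens for an interval of $\gamma$. Equation (15) gives $1-p(0)>1-p(\pi/2)$, as claimed.

### D. Exact Correction of the Input

We now construct networks that satisfy (11). Choose $0<\alpha_2<\alpha_1<\pi/2$, put $\sigma_i=\cos\alpha_i$, and let
$$d\nu=\frac{d\theta}{\big(\tan^2\alpha_1\cos^2\theta+\tan^2\alpha_2\sin^2\theta\big)^{3/2}}.\tag{20}$$
Define $\omega$ by (18), and set $a_\psi(\theta)=[\cos(\theta-\psi)-\cos\omega(\psi)]_+$. Although these profiles are rectified, there are positive constants $d_0,d_1,d_2$ such that, for all $\psi$,
$$\int a_\psi\,d\nu=d_0\cos\omega(\psi),\qquad\int a_\psi\,e\,d\nu=(d_1\cos\psi,\ d_2\sin\psi).\tag{21}$$
This is proved in *Appendix B: Moments of the Correcting Density*.

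Take $T=0$, and choose $\rho$ and $\beta|J_0|$ so that $\mu=\nu/d_0$. The first identity in (21) says that $\omega$ is the half-width function of this network. The second says that $\nabla\Psi$ is linear, with $H=\mathrm{diag}(p_1,p_2)$ and $p_i=d_i/d_0$. By (19), $p_1<p_2$.

Set
$$\Gamma=\frac{1-\kappa}{p_2-\kappa p_1},\qquad\text{so that}\qquad u_1:=1-\Gamma p_1=\frac{p_2-p_1}{p_2-\kappa p_1}>0.\tag{22}$$
Then (11) holds, and (9) becomes $u_1Kq=cKe(\bar\theta)$. Its only solution is $q=ce(\bar\theta)/u_1$. The distortion has canceled.

The resulting state attracts all continuous, nonnegative initial profiles (see *Appendix C: Convergence to the Tuning Curve*). Appendix B also shows that
$$\lim_{\alpha_2\to0}R<\frac53\cot^2\alpha_1+\frac97.\tag{23}$$
Together with (12), this proves our first result.

**Theorem 1.** *Let $0<\kappa<1$ and $0<\alpha_2<\alpha_1<\pi/2$. The network with $T=0$, $\mu=\nu/d_0$, and coupling (22) has exactly one steady state for each hue and contrast. That state is stable, peaks at the stimulus hue, has half-width at most $\alpha_1$, and attracts every continuous, nonnegative initial profile. If $\alpha_2$ is small enough, depending only on $\alpha_1$, all relaxation times are less than*
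$$\tau_0\Big[1+\frac{1-\kappa}{\kappa}\Big(\frac53\cot^2\alpha_1+\frac97\Big)\Big].$$

The same density serves for every $\kappa$, since only $J_1$ has to be adjusted. Taking $\alpha_2$ close to $\alpha_1$ shows that an arbitrarily slight excess of cells near the S axis already permits exact correction, though slowly.

### E. The Cost of Exact Correction

Consider any $(\alpha,\tau)$-exact network. By the high-contrast limit, all of its zero-threshold profiles are admissible. By (14), $\nabla U(q)$ is a positive multiple of $Kq$ for every $q\ne0$.

It follows that $U$ is constant on the ellipse $q^{\mathsf T}Kq=1$. By homogeneity, $U$ is a positive multiple of $q^{\mathsf T}Kq$. Thus **every exact network satisfies (11)**, and $\tau$ is at least the time (12).

#### 1. Role of the tuning width

At $\theta=0$, inequality (16) reads $1-p_1\le G(1+p_1+p_2)$. Since $G<1$ and $p_2<1$,
$$(1+G)p_1\ge1-G-Gp_2\ge(1-2G)p_2.$$
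Therefore $(p_2-p_1)/p_2\le3G/(1+G)$, and (17) gives
$$R\ge\frac13+\frac1{3G}\ge\frac53\cot^2\alpha+\frac23.\tag{24}$$

#### 2. Role of the threshold

Suppose that $T\ne0$. Apply (13) with $\psi_n=\bar\theta=\psi$, and abbreviate $e=e(\psi)$. The second equation shows that $v_n\ne\cos\omega(\psi)$.

Both $I_n/r_n$ and its limit are parallel to $Ke$. Hence so is
$$\frac{z(e,v_n)-z(e,\cos\omega)}{v_n-\cos\omega},$$
which tends to $\partial_sz=-b$. By (8), $\nabla s$ is parallel to $Kq$ everywhere. As before, $s(q)^2$ is then a multiple of $q^{\mathsf T}Kq$.

This is (18) with $\sigma_2=\sqrt\kappa\,\sigma_1<\sigma_1$. Equation (19) gives $p_2<p_1$, contradicting (11). So $T=0$. Combining this with (24) and Theorem 1, we obtain the main result.

**Theorem 2.** *Let $0<\kappa<1$ and $0<\alpha<\pi/2$. Among networks (1)–(3) with $J_0<0<J_1$ and a continuous, positive density, every $(\alpha,\tau)$-exact network has $T=0$. The infimum $\tau_{\min}$ of the times $\tau$ for which such a network exists satisfies*
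$$1+\frac{1-\kappa}{\kappa}\Big(\frac53\cot^2\alpha+\frac23\Big)\ \le\ \frac{\tau_{\min}}{\tau_0}\ \le\ 1+\frac{1-\kappa}{\kappa}\Big(\frac53\cot^2\alpha+\frac97\Big).\tag{25}$$
*In particular, for fixed $\kappa$, $\tau_{\min}\sim\dfrac{5(1-\kappa)}{3\kappa\alpha^2}\,\tau_0$ as $\alpha\to0$.*

### F. Partial Correction

Finally, we ask whether a network can escape the slowdown by tolerating some error. Let $T$ be arbitrary, fix $0<\delta<\pi/2$, and assume only the following.

1. Every hue is the peak of admissible steady states at arbitrarily large contrasts.
2. At arbitrarily large contrasts, some admissible steady state peaks at least $\delta$ away from the direction of its input $I$.

The second condition holds with $\delta=\eta_0-\eta$ if every stimulus evokes an admissible state whose hue error is at most $\eta<\eta_0$.

By the first condition and the high-contrast limit, all zero-threshold profiles are admissible. Fact (a) then shows that $\nabla^2U=1-\Gamma H$ is positive definite away from the origin. Since $U$ is $C^1$, it is convex, and Euler's identity gives $u>0$. Let $u_+$ and $u_-$ be the maximum and minimum of $u$.

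*A displaced peak makes $u$ vary.* By the second condition and (14), applied along a subsequence, there is a hue $\psi_0$ at which $g=\nabla U(e(\psi_0))$ makes an angle of at least $\delta$ with $e(\psi_0)$. Since $g\cdot e(\psi_0)=u(\psi_0)$, we have $|g|\cos\delta\ge u(\psi_0)$. Convexity gives
$$\tfrac12u_+|q|^2\ge U(q)\ge g\cdot q-\tfrac12u(\psi_0).$$
Taking $q=g/u_+$ yields $|g|^2\le u_+u(\psi_0)$. Hence
$$u_-\le u(\psi_0)\le u_+\cos^2\delta.\tag{26}$$

*The sum rule limits this variation.* Put $y=\Gamma(1-\min p)=u_+-1+\Gamma$. Because $p<1$, we have $u_+-u_-\le y$. Because $\operatorname{tr}H<2/\Gamma$, inequality (16) gives
$$y\le G(\Gamma+2)=G(3+y-u_+).$$
By (17), $G/(1-G)\le\frac15\tan^2\alpha$. With (26) we obtain $u_+\sin^2\delta\le\frac15(3-u_+)\tan^2\alpha$, that is,
$$u_+\le\frac3{1+5\sin^2\delta\cot^2\alpha}.\tag{27}$$

*A small $u_+$ makes the network slow.* At a hue where $u=u_+$, the nonnegative function $\frac12u_+|q|^2-U$ vanishes. Its Hessian is positive semidefinite there, so $\Gamma x^{\mathsf T}Hx\ge1-u_+$ for every unit $x$. Fact (c) gives $\tau\ge\tau_0/u_+$.

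These estimates also constrain the coupling. Fix $\rho$, $\beta$, and $J_0$, and let $J_1^*$ be the least positive coupling at which the network with $T=0$ has a nonzero steady state without input. By (9), such a state exists exactly when $u=u'=0$ at some hue. This first happens at $\Gamma=1/\max p$, so $1-J_1/J_1^*=u_-$. Equations (26) and (27) now give the following.

**Theorem 3.** *Any network (1)–(3) with $J_0<0<J_1$ and a continuous, positive density that meets conditions 1 and 2 satisfies*
$$\frac\tau{\tau_0}\ge\frac13+\frac53\sin^2\delta\,\cot^2\alpha,\qquad 0<1-\frac{J_1}{J_1^*}\le\frac35\,\frac{\tan^2\alpha}{\tan^2\delta}.$$

The networks of Theorem 1 have $\delta=\eta_0$, so the order $\alpha^{-2}$ in the time bound cannot be improved. We do not claim that the constants in Theorem 3 are optimal.

## IV. Discussion

Equal cone-opponent inputs are not needed for the exact hue tuning found in [3]. An uneven supply of cells can compensate for any $0<\kappa<1$. When the tuning is narrow, however, the network must be slow, and its coupling must lie within a relative distance of order $\alpha^2$ of $J_1^*$. The freedom from fine-tuning emphasized in [3] is then lost.

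For illustration, take $\tau_0=10$ ms and $\kappa=1/3$. The gain argument alone suggests a relaxation time of $30$ ms. By (25), the optimum lies between $56$ and $70$ ms for $\alpha=45^\circ$, and between $123$ and $136$ ms for $\alpha=30^\circ$.

The restriction on the connectivity cannot simply be dropped. Take a uniform density and $T=0$, so that $H$ is $p$ times the identity. Replace $J_1\cos(\theta-\theta')$ by $J_S\sin\theta\sin\theta'$, with $pJ_S/|J_0|=1-\kappa$. Then $q=K^{-1}I$, and (10) bounds the relaxation time by $\tau_0/\kappa$ at any half-width below $\pi/2$. Connections specific to the S axis therefore beat every redistribution of cells by a factor that diverges as the tuning narrows.

The results concern a model with instantaneous inhibition and no saturation, and the relaxation time is that of the slowest linear mode. For $T\ne0$ our arguments use arbitrarily high contrasts, so they leave open what can be done over a bounded contrast range. We have also not located $\tau_{\min}$ within the interval (25).

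## Appendix A: Proof of the Sum Rule

Fix $\theta$ and define
$$k(\psi,\gamma)=[\cos(\psi-\theta)-\cos\gamma]_+^2,\qquad L=\partial_\gamma^2-4\cot\gamma\,\partial_\gamma-\partial_\psi^2-4.$$
Put $x=\psi-\theta$ and $w=\cos x-\cos\gamma$. Where $w>0$,
$$Lk=2(\sin^2\gamma-\sin^2x)-6w\cos\gamma+2w\cos x-4w^2=0,$$
because $\sin^2\gamma-\sin^2x=w(\cos x+\cos\gamma)$. The function $k$ has a Lipschitz gradient, and $Lk=0$ off the set $w=0$. Integrating over $\theta$ against $\mu$ shows that $L$ annihilates $\Phi(e(\psi),\cos\gamma)$.

Now set
$$V(\psi,\gamma)=\Phi(e(\psi),\cos\gamma)+\tfrac12\cos^2\gamma-\tfrac12p(\psi).$$
By (7), $V$ is nonnegative and vanishes on the $C^1$ curve $\gamma=\omega(\psi)$. Its gradient therefore vanishes on that curve as well. Since $L(\frac12\cos^2\gamma)=1$ and $L(-\frac12p)=2p+\frac12p''$, we have
$$LV=1+\operatorname{tr}H.$$

Almost everywhere,
$$\frac{k\,LV}{\sin^4\gamma}=\partial_\gamma\frac{kV_\gamma-Vk_\gamma}{\sin^4\gamma}-\partial_\psi\frac{kV_\psi-Vk_\psi}{\sin^4\gamma}.$$
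Integrate over the band $\epsilon<\gamma<\omega(\psi)$, where $0<\epsilon<\min\omega$. The vector field is Lipschitz there, so the divergence theorem applies. It is periodic in $\psi$ and vanishes on the upper boundary. We are left with
$$\iint\frac{k\,(1+\operatorname{tr}H)}{\sin^4\gamma}\,d\gamma\,d\psi=\frac1{\sin^4\epsilon}\int_{-\pi}^{\pi}(Vk_\gamma-kV_\gamma)\big|_{\gamma=\epsilon}\,d\psi.$$

As $\epsilon\to0$, $V_\gamma$ stays bounded and $\int k\,d\psi=O(\epsilon^5)$, so the second term disappears. In the first term, $k_\gamma$ is nonnegative and supported in $|\psi-\theta|\le\epsilon$, with
$$\int k_\gamma\,d\psi=4\sin\epsilon\,(\sin\epsilon-\epsilon\cos\epsilon)\sim\tfrac43\epsilon^4.$$
The right side thus tends to $\frac43V(\theta,0)=\frac23(1-p(\theta))$. Monotone convergence on the left proves (15).

To evaluate $G$, note that $\int k\,d\psi=\gamma(1+2\cos^2\gamma)-3\sin\gamma\cos\gamma$. The constant in (16) is therefore
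$$G(\alpha)=\frac32\int_0^\alpha\frac{\gamma(1+2\cos^2\gamma)-3\sin\gamma\cos\gamma}{\sin^4\gamma}\,d\gamma.$$
The closed form in (17) has the same derivative and also tends to zero as $\alpha\to0$. Direct differentiation gives
$$\frac{d}{d\alpha}\left[\frac{\sin^3\alpha}{\cos\alpha}\Big(\frac1{1+5\cot^2\alpha}-G(\alpha)\Big)\right]=\frac{8\sin^6\alpha}{(5-4\sin^2\alpha)^2}\ge0.$$
The bracket tends to zero as $\alpha\to0$, which proves the inequality in (17).

## Appendix B: Moments of the Correcting Density

Let $N(x)=x_1^2/\sigma_1^2+x_2^2/\sigma_2^2-1$, so that $d\nu=N(e(\theta))^{-3/2}d\theta$. The ellipse $N=0$ lies inside the unit circle. By (18), its support function is $\sigma(\psi)=\cos\omega(\psi)$.

Write $n=e(\psi)$ and $n^\perp=e(\psi+\pi/2)$, and let primes denote derivatives in $\psi$. The chord $x\cdot n=\sigma$ touches the ellipse at $\xi=\sigma n+\sigma'n^\perp$, and
$$\xi'=(\sigma+\sigma'')\,n^\perp=\frac{(\sigma_1\sigma_2)^2}{\sigma^3}\,n^\perp,\qquad N(\xi+\ell n^\perp)=\frac{\ell^2\sigma^2}{(\sigma_1\sigma_2)^2}.\tag{B1}$$
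The endpoints of the chord satisfy
$$e(\psi\pm\omega)=\xi\pm\ell_\pm n^\perp,\qquad\ell_\pm=\sin\omega\mp\sigma'>0,\qquad(\psi\pm\omega)'=\frac{\ell_\pm}{\sin\omega}.$$

Introduce the vectors $X=(1,\xi)$, $Y=(0,n^\perp)$, and $Z=(1,e(\theta))$ in $\mathbb R^3$. Put $\Pi=\ell_+\ell_-=1-|\xi|^2$ and
$$M(\psi)=\int_{\psi-\omega}^{\psi+\omega}ZZ^{\mathsf T}\,d\nu.$$
Differentiating the limits of integration and using (B1), we find
$$\begin{aligned}
M'&=\frac{(\sigma_1\sigma_2)^3}{\sigma^3\sin\omega}\left[\frac{(X+\ell_+Y)(X+\ell_+Y)^{\mathsf T}}{\ell_+^2}-\frac{(X-\ell_-Y)(X-\ell_-Y)^{\mathsf T}}{\ell_-^2}\right]\\
&=\frac{2(\sigma_1\sigma_2)^3}{\sigma^3}\left[\frac{XY^{\mathsf T}+YX^{\mathsf T}}{\Pi}+\frac{2\sigma'XX^{\mathsf T}}{\Pi^2}\right]
=2\sigma_1\sigma_2\Big(\frac{XX^{\mathsf T}}\Pi\Big)'.
\end{aligned}$$
The last step uses $X'=(\sigma_1\sigma_2)^2\sigma^{-3}Y$ and $\Pi'=-2(\sigma_1\sigma_2)^2\sigma^{-3}\sigma'$.

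The matrix $D=M-2\sigma_1\sigma_2XX^{\mathsf T}/\Pi$ is therefore independent of $\psi$. Reflections in the two coordinate axes preserve $\nu$ and the ellipse, so $D$ is unchanged by conjugation with $\mathrm{diag}(1,\pm1,\pm1)$. Hence $D$ is diagonal, say $D=\mathrm{diag}(-d_0,d_1,d_2)$.

The vector $(-\sigma,n)$ is orthogonal to $X$. Consequently
$$\int a_\psi Z\,d\nu=M\binom{-\sigma}{n}=D\binom{-\sigma}{n},$$
which is (21). Evaluating at $\psi=0$ and $\psi=\pi/2$ shows that all three $d_i$ are positive.

It remains to prove (23). Write $\alpha=\alpha_1$ and let $\alpha_2\to0$. On the support of $a_{\pi/2}$ we have $\sin\theta\ge\cos\alpha_2$. Thus (21) gives $\cos^2\alpha_2\le p_2<1$, and $p_2\to1$.

On the support of $a_0$, the density (20) converges uniformly to $\cot^3\alpha\sec^3\theta$. Hence
$$p_1\to\cos\alpha\,\frac{\int_0^\alpha(\cos\theta-\cos\alpha)\sec^2\theta\,d\theta}{\int_0^\alpha(\cos\theta-\cos\alpha)\sec^3\theta\,d\theta}=\frac{2\chi}{1-\chi},\qquad\chi=\frac{\cos^2\alpha}{\sin^3\alpha}\big(\operatorname{artanh}(\sin\alpha)-\sin\alpha\big).$$
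Expanding in $x=\sin^2\alpha$ gives
$$1-3\chi=\sum_{j\ge1}\frac{6x^j}{(2j+1)(2j+3)}>\frac{2x/5}{1-3x/7}.$$
The inequality holds because the ratio $(2j+1)/(2j+5)$ of consecutive coefficients is at least $3/7$, strictly so for $j\ge2$. Therefore
$$R\to\frac{1-\chi}{1-3\chi}=\frac13+\frac2{3(1-3\chi)}<\frac13+\frac5{3x}-\frac57=\frac53\cot^2\alpha+\frac97.$$

## Appendix C: Convergence to the Tuning Curve

Consider the network of Theorem 1. The right side of (4) is globally Lipschitz on continuous profiles and preserves nonnegativity. We use the standard energy of a symmetric threshold-linear network [13],
$$E=\tfrac12\big(\|a\|^2+m^2-\Gamma|z|^2\big)-I\cdot z.$$
With $h=(I+\Gamma z)\cdot e-m$ and $a\ge0$,
$$\tau_0\dot E=\int(a-h)([h]_+-a)\,d\mu\le-\big\|[h]_+-a\big\|^2=-\tau_0^2\|\dot a\|^2.$$

For $a\ge0$ and any $q$, the Cauchy–Schwarz inequality gives
$$q\cdot z\le\int a\,[q\cdot e-s(q)]_+\,d\mu+m\,s(q)\le\sqrt{2\Psi(q)}\,\sqrt{\|a\|^2+m^2}.$$
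Since $2\Psi(q)\le p_2|q|^2$, we obtain $|z|^2\le p_2(\|a\|^2+m^2)$. As $\Gamma p_2<1$, the energy is bounded below and tends to infinity with $\|a\|$ on nonnegative profiles. Thus $(m,z)$ stays bounded, and its time derivative is square integrable.

The pair $(m,z)$ obeys a closed differential equation with a Lipschitz right side. Its time derivative is therefore uniformly continuous, and so tends to zero. Every limit point of $(m,z)$ then gives a steady state, of which there is only one. Hence $h$ converges uniformly, and by (4) so does $a$.

## References

1. P. Li, A. K. Garg, L. A. Zhang, M. S. Rashid, and E. M. Callaway, Cone opponent functional domains in primary visual cortex combine signals for color appearance mechanisms, *Nat. Commun.* **13**, 6344 (2022).
2. N. P. Cottaris and R. L. De Valois, Temporal dynamics of chromatic tuning in macaque primary visual cortex, *Nature* **395**, 896 (1998).
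3. Z. Burstein, D. D. Reid, P. J. Thomas, and J. D. Cowan, Pattern forming mechanisms of color vision, arXiv:2304.07615 (2023).
4. R. Ben-Yishai, R. L. Bar-Or, and H. Sompolinsky, Theory of orientation tuning in visual cortex, *Proc. Natl. Acad. Sci. USA* **92**, 3844 (1995).
5. D. Hansel and H. Sompolinsky, Modeling feature selectivity in local cortical circuits, in *Methods in Neuronal Modeling*, 2nd ed. (MIT Press, 1998).
6. K. Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, *J. Neurosci.* **16**, 2112 (1996).
7. A. Renart, P. Song, and X.-J. Wang, Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks, *Neuron* **38**, 473 (2003).
8. R. Darshan and A. Rivkind, Learning to represent continuous variables in heterogeneous neural networks, *Cell Rep.* **39**, 110612 (2022).
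9. M. Noorman, B. K. Hulse, V. Jayaraman, S. Romani, and A. M. Hermundstad, Maintaining and updating accurate internal representations of continuous variables with a handful of neurons, *Nat. Neurosci.* **27**, 2207 (2024).
10. B. K. Murphy and K. D. Miller, Balanced amplification: a new mechanism of selective amplification of neural activity patterns, *Neuron* **61**, 635 (2009).
11. J. L. King, Three problems in search of a measure, *Amer. Math. Monthly* **101**, 609 (1994).
12. D. Khavinson and E. Lundberg, A tale of ellipsoids in potential theory, *Notices Amer. Math. Soc.* **61**, 148 (2014).
13. R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine, Permitted and forbidden sets in symmetric threshold-linear networks, *Neural Comput.* **15**, 621 (2003).
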